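\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\prox}{prox}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{A short proof of the linear convergence\\
of the overrelaxed PDHG method in the smooth case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of \textsc{Tan}'s linear convergence theorem for the
overrelaxed Primal-Dual Hybrid Gradient (oPDHG) method, with the same constants
and for all admissible parameters. After a shift of the dual variable, a sum of
two squared distances is a Lyapunov function, provided that the dual distance is
weighted by the ratio of the rate to the relaxation parameter. The optimal
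parameters and the rate of the accelerated Alternating Direction Method of
Multipliers (ADMM) follow quickly. For the classical ADMM, the argument improves
\textsc{Tan}'s ergodic rate.
\end{abstract}

\section{Introduction}

\subsection{Context}
Let $Z$ and $Y$ be real Hilbert spaces. We consider the saddle-point problem
\begin{equation}\label{eq:P}
\min_{\xi\in Z}\,\sup_{y\in Y}\;
\Big\{\Lag(\xi;y):=G(\xi)+\scal{K\xi}{y}-H^*(y)\Big\}.
\end{equation}
Given steps $\tau,\sigma>0$ and a relaxation parameter $\theta>0$, the oPDHG
method~\cite{PCBC,CP11} starts from any $(\xi_0,y_0)$, sets $\bar\xi_0=\xi_0$,
and computes for $n\geq1$
\begin{equation}\label{eq:algo}
\begin{cases}
y_n=\prox_{\sigma H^*}(y_{n-1}+\sigma K\bar\xi_{n-1})\\
\xi_n=\prox_{\tau G}(\xi_{n-1}-\tau K^*y_n)\\
\bar\xi_n=\xi_n+\theta\,(\xi_n-\xi_{n-1}).
\end{cases}
\end{equation}
When $G$ and $H^*$ are strongly convex, \textsc{Chambolle} and
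\textsc{Pock}~\cite{CP11,CP16} proved linear convergence for suitably balanced
steps. The main theorem of \textsc{Tan}~\cite[Theorem~1]{Tan} does not require
this balance. It bounds the last iterates and the primal-dual gap at an
arbitrary test point, with a rate $\omega$ that may be smaller than $\theta$.
This generality is what allows her to treat the ADMM, where $\theta=1$, together
with its accelerated variant.

These proofs follow a common scheme. They propagate four terms: two squared
distances, the squared increment $\norm{\xi_n-\xi_{n-1}}^2$, and a scalar
product of indefinite sign. At each iteration the coupling term has to be split
so as to reproduce this scalar product, and the remainders have to be absorbed.

\subsection{Contribution of this paper}
We prove \textsc{Tan}'s theorem in full by means of the two-term quantity
\begin{equation}\label{eq:E}
E_n:=\frac{1}{2\tau}\norm{\xi_n-\xi}^2
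+\frac{\omega}{\theta}\,\frac{1}{2\sigma}\norm{\eta_n-y}^2,
\qquad \eta_n:=y_n+\sigma\theta K(\xi_n-\xi_{n-1}),\quad \eta_0:=y_0.
\end{equation}
Adding the two optimality conditions shows that $E_{n-1}$ dominates the gap, the
primal distance, and a quadratic form $Q_n$ in two vectors. Completing the square
in one of these vectors gives the recursion on $E_n$. Completing it in the other
gives the last dual term of the theorem. There is no further step.

The shift $\eta_n$ is known: see~\cite{LFP,Fercoq} for $\theta=1$,
and~\cite{BUG} for general $\theta$. Our contribution is the weight
$\omega/\theta$ and the resulting argument, which recovers the strongly convex
estimate without any loss. The proof uses only the definitions of strong
convexity and of the proximity operator.

\subsection{Structure of the paper}
Section~\ref{sec:eq} fixes the assumptions and rewrites the algorithm.
Section~\ref{sec:cv} states the theorem, whose whole proof is
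Subsection~\ref{sub:proof}, and then turns to the parameters.
Section~\ref{sec:admm} deals with the ADMM, and Section~\ref{sec:rel} compares
the argument with earlier ones.

\section{Equivalence between the oPDHG and a corrected PDHG}\label{sec:eq}

\subsection{Smooth case}
A proper, convex, lower semi-continuous function $F$ is called
\emph{$\alpha$-convex} if $F-\frac\alpha2\norm{\cdot}^2$ is convex or,
equivalently, if
\begin{equation}\label{eq:sc}
F(p)-F(q)\leq\scal{r}{p-q}-\frac{\alpha}{2}\norm{p-q}^2
\qquad\text{for all $p$, $q$ and all } r\in\partial F(p).
\end{equation}
For $t>0$, the point $p=\prox_{tF}(a)$ is characterized by
$(a-p)/t\in\partial F(p)$. Throughout, $G$ is $\gamma$-convex and $H^*$ is
$\delta$-convex with $\gamma,\delta>0$, and $K:Z\to Y$ is a bounded linear
operator of norm~$L$. These constants are written $\tilde\gamma$, $\tilde\delta$
and $L_K$ in~\cite{Tan}.

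\subsection{One-step form of the iterations}
Since $y_n+\sigma K\bar\xi_n=\eta_n+\sigma K\xi_n$ for all $n\geq0$,
Algorithm~\eqref{eq:algo} also reads
\begin{equation}\label{eq:algo2}
\begin{cases}
y_n=\prox_{\sigma H^*}(\eta_{n-1}+\sigma K\xi_{n-1})\\
\xi_n=\prox_{\tau G}(\xi_{n-1}-\tau K^*y_n)\\
\eta_n=y_n+\sigma\theta K(\xi_n-\xi_{n-1}).
\end{cases}
\end{equation}
This is an unrelaxed PDHG step from $(\xi_{n-1},\eta_{n-1})$, followed by a
correction of the dual point. In particular, $\xi_{n-2}$ no longer appears.

\section{Convergence of the oPDHG in the smooth case}\label{sec:cv}

\begin{theorem}[\textsc{Tan}~\cite{Tan}]\label{thm:main}
Let $\tau,\sigma,\theta,\omega>0$ satisfy
\begin{equation}\label{eq:hyp}
\theta L^2\tau\sigma\leq1
\qquad\text{and}\qquad
\max\left\{\frac{1}{1+\tau\gamma},\frac{1+\theta}{2+\sigma\delta}\right\}
\leq\omega\leq\theta.
\end{equation}
Let $(\xi_n,y_n)_n$ be given by~\eqref{eq:algo}, let $(\xi,y)\in Z\times Y$ be
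arbitrary, and set
\[
\Delta_0:=\frac{\norm{\xi_0-\xi}^2}{2\tau}+\frac{\norm{y_0-y}^2}{2\sigma},
\qquad
R_N:=\frac{\norm{\xi_N-\xi}^2}{2\tau}
+(1-\omega L^2\tau\sigma)\,\frac{\norm{y_N-y}^2}{2\sigma}.
\]
Then, for all $N\geq0$,
\begin{equation}\label{eq:main}
R_N+\sum_{n=1}^N\frac{\omega^N}{\omega^{n-1}}
\big(\Lag(\xi_n;y)-\Lag(\xi;y_n)\big)\leq\omega^N\Delta_0.
\end{equation}
Moreover, for $N\geq1$, let $T_N:=\sum_{n=1}^N\omega^{1-n}$ and
$(\Xi_N,Y_N):=T_N^{-1}\sum_{n=1}^N\omega^{1-n}(\xi_n,y_n)$. Then
\begin{equation}\label{eq:ergodic}
\frac{R_N}{\omega^NT_N}+\Lag(\Xi_N;y)-\Lag(\xi;Y_N)\leq\frac{\Delta_0}{T_N},
\end{equation}
where $\dfrac{1}{\omega^NT_N}=\dfrac{1-\omega}{\omega(1-\omega^N)}$ if
$\omega\neq1$.
\end{theorem}

The statement in~\cite{Tan} also assumes finite dimension, the existence of a
saddle point, and $\theta\leq1$. We use none of these. Its lower bound on
$\theta$ follows from~\eqref{eq:hyp}.

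The weight in~\eqref{eq:main} is misprinted as $\omega^n/\omega^{n-1}$
in~\cite[(27)]{Tan}. Ours is the one proved and used there,
see~\cite[(59)]{Tan}. (With the printed weight and $\omega<1$, testing at the
saddle point and letting $N\to\infty$ would force $(\xi_1,y_1)$ to be that
point.)

\subsection{Proof of convergence}\label{sub:proof}

\subsubsection{Preliminaries}
We write
\[
u_n:=\xi_n-\xi,\qquad v_n:=y_n-y,\qquad w_n:=\eta_n-y,\qquad
d_n:=\xi_n-\xi_{n-1},
\]
\[
\Gamma_n:=\Lag(\xi_n;y)-\Lag(\xi;y_n),\qquad
c:=2+\sigma\delta-\frac{\theta}{\omega}.
\]
For $n\geq1$, the values $G(\xi_n)$ and $H^*(y_n)$ are finite. We may assume
that $G(\xi)$ and $H^*(y)$ are finite too, since otherwise all the gaps equal
$-\infty$.

\subsubsection{First inequality}
\begin{lemma}\label{lem:one}
For all $\tau,\sigma,\theta,\omega>0$ and $n\geq1$,
\begin{equation}\label{eq:one}
\Gamma_n+\frac{1+\tau\gamma}{2\tau}\norm{u_n}^2+Q_n\leq E_{n-1},
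\qquad\text{where}\quad
Q_n:=\frac{\norm{d_n}^2}{2\tau}+\scal{Kd_n}{v_n}+\frac{c\,\norm{v_n}^2}{2\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:algo2}, we have $-d_n/\tau-K^*y_n\in\partial G(\xi_n)$ and
$(w_{n-1}-v_n)/\sigma+K\xi_{n-1}\in\partial H^*(y_n)$. Hence~\eqref{eq:sc} gives
\begin{align*}
G(\xi_n)-G(\xi)+\scal{Ku_n}{y_n}
&\leq-\frac1\tau\scal{d_n}{u_n}-\frac{\gamma}{2}\norm{u_n}^2,\\
H^*(y_n)-H^*(y)-\scal{K\xi_{n-1}}{v_n}
&\leq\frac1\sigma\scal{w_{n-1}}{v_n}-\frac{2+\sigma\delta}{2\sigma}\norm{v_n}^2.
\end{align*}
The left-hand sides add up to $\Gamma_n+\scal{Kd_n}{v_n}$. On the right, use
\[
-2\scal{d_n}{u_n}=\norm{u_{n-1}}^2-\norm{u_n}^2-\norm{d_n}^2,
\qquad
2\scal{w_{n-1}}{v_n}\leq\frac{\omega}{\theta}\norm{w_{n-1}}^2
+\frac{\theta}{\omega}\norm{v_n}^2.\qedhere
\]
\end{proof}

\subsubsection{Linear convergence of the corrected iterates}
\begin{lemma}\label{lem:two}
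If
\begin{equation}\label{eq:weak}
\theta L^2\tau\sigma\leq1,\qquad 1+\tau\gamma\geq1/\omega,\qquad c\geq1/\theta,
\end{equation}
then $\omega\Gamma_n+E_n\leq\omega E_{n-1}$ for all $n\geq1$.
\end{lemma}

\begin{proof}
Expand the square of $w_n=\sigma\theta Kd_n+v_n$ and compare with $Q_n$ term by
term:
\[
\frac{\norm{w_n}^2}{2\sigma\theta}
=\frac{\sigma\theta}{2}\norm{Kd_n}^2+\scal{Kd_n}{v_n}
+\frac{\norm{v_n}^2}{2\sigma\theta}\leq Q_n.
\]
The left-hand side of~\eqref{eq:one} is therefore at least
$\Gamma_n+E_n/\omega$.
\end{proof}

\subsubsection{End of the proof}
The case $N=0$ is trivial, so let $N\geq1$. The inequalities
$(1+\theta)/(2+\sigma\delta)\leq\omega\leq\theta$ say exactly that
$c\geq1/\omega\geq1/\theta$. In particular, \eqref{eq:weak} holds. Since
$\scal{Kd_N}{v_N}\geq-\frac{1}{2\tau}\norm{d_N}^2-\frac{\tau L^2}{2}\norm{v_N}^2$,
we also have
\[
\omega\,Q_N\geq(1-\omega L^2\tau\sigma)\,\frac{\norm{v_N}^2}{2\sigma}.
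\]
Thus Lemma~\ref{lem:one} at step $N$, and Lemma~\ref{lem:two} at the earlier
steps, give
\[
R_N+\omega\Gamma_N\leq\omega E_{N-1}
\leq\omega^NE_0-\sum_{n=1}^{N-1}\omega^{N-n+1}\,\Gamma_n.
\]
As $\eta_0=y_0$ and $\omega\leq\theta$, we have $E_0\leq\Delta_0$, which
proves~\eqref{eq:main}. To get~\eqref{eq:ergodic}, divide by $\omega^NT_N$ and
use the convexity of $\Lag(\cdot\,;y)$ and $-\Lag(\xi;\cdot)$.\qed

\subsection{Choice of parameters}\label{sub:param}
Assume $L>0$, and let $\kappa:=L^2/(\gamma\delta)$ be the condition number.

\subsubsection{Case $\theta=1$}
Under the conditions~\eqref{eq:weak} alone, Lemma~\ref{lem:two} sums to
\begin{equation}\label{eq:sum}
\omega^{-N}E_N+\sum_{n=1}^N\omega^{1-n}\,\Gamma_n\leq E_0,
\qquad\text{whence}\qquad
\Lag(\Xi_N;y)-\Lag(\xi;Y_N)\leq\frac{E_0}{T_N}.
\end{equation}
For $\theta=1$, these conditions are $L^2\tau\sigma\leq1$ and
$1/\omega\leq1+\min\{\tau\gamma,\sigma\delta\}$, whereas~\eqref{eq:hyp} has
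$\sigma\delta/2$ in place of $\sigma\delta$. The choice
$\tau\gamma=\sigma\delta=1/\sqrt\kappa$ therefore gives the ergodic rate
$1/(1+1/\sqrt{\kappa})$, instead of $1/(1+1/\sqrt{2\kappa})$
in~\cite[Section~3.2.1]{Tan}.

\subsubsection{The best convergence rate}
We next recover~\cite[Theorem~2]{Tan}, without any case analysis.

\begin{theorem}\label{thm:best}
Let $s:=\sqrt{1+4\kappa}$. The smallest $\omega$ allowed by~\eqref{eq:hyp}, or
even by~\eqref{eq:weak}, is $\omega^*:=(s-1)/(s+1)$. It is attained for
\[
\theta=\omega^*,\qquad
\tau=\frac{\delta\,(s+1)}{2L^2},\qquad
\sigma=\frac{\gamma\,(s+1)}{2L^2}.
\]
\end{theorem}

\begin{proof}
Assume~\eqref{eq:weak} with $\omega<1$. Its last two conditions read
\[
\tau\gamma\geq\frac{1-\omega}{\omega},\qquad
\theta\sigma\delta\geq1-\omega+\frac{(\theta-\omega)^2}{\omega}.
\]
Multiplying them gives
$(1-\omega)^2/\omega\leq\theta\tau\sigma\gamma\delta\leq1/\kappa$. The left-hand
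side decreases on $(0,1)$ and equals $1/\kappa$ at $\omega^*$, so
$\omega\geq\omega^*$. The stated parameters satisfy
$\tau\gamma=\sigma\delta=(1-\omega^*)/\omega^*$. With $\omega=\omega^*$, they
turn every inequality in~\eqref{eq:hyp} into an equality.
\end{proof}

\subsection{Overrelaxation on the dual variable}\label{sub:dual}
Exchanging $(G,\xi,\tau,\gamma,K)$ with $(H^*,y,\sigma,\delta,-K^*)$ changes the
sign of $\Lag$ and leaves $\Gamma_n$ unchanged. All the results above thus carry
over to the method overrelaxed in $y$; in particular, Theorem~\ref{thm:main}
becomes~\cite[Theorem~3]{Tan}. The one-step form is now, with $z_0=\xi_0$,
\begin{equation}\label{eq:dual}
\begin{cases}
\xi_n=\prox_{\tau G}(z_{n-1}-\tau K^*y_{n-1})\\
y_n=\prox_{\sigma H^*}(y_{n-1}+\sigma K\xi_n)\\
z_n=\xi_n-\tau\theta K^*(y_n-y_{n-1}),
\end{cases}
\qquad
E_n=\frac{\norm{y_n-y}^2}{2\sigma}
+\frac{\omega}{\theta}\,\frac{\norm{z_n-\xi}^2}{2\tau}.
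\end{equation}

\section{Application: convergence rate for the ADMM}\label{sec:admm}
Let $X$ and $Y$ be finite-dimensional, and let $A:X\to Y$ be linear and nonzero.
We minimize $f(x):=g(x)+h(Ax)$, where $g$ is $\gamma_g$-convex with
$\gamma_g>0$, and $h$ is convex with a $1/\delta$-Lipschitz gradient (so that
$h^*$ is $\delta$-convex). Let $x^*$ be the minimizer, $y^*:=\nabla h(Ax^*)$,
$\kappa:=\norm{A}^2/(\gamma_g\delta)$ and $s:=\sqrt{1+4\kappa}$. From any
$(z_0,y_0)$, the accelerated ADMM of~\cite{Tan} computes
\begin{equation}\label{eq:admm}
\begin{cases}
x_n=\arg\min_x\big\{g(x)+\scal{Ax}{y_{n-1}}+\frac{1}{2\tau}\norm{Ax-z_{n-1}}^2\big\}\\[1mm]
z_n=\arg\min_z\big\{h(z)-\scal{z}{y_{n-1}}+\frac{1}{2\tau'}\norm{Ax_n-z}^2\big\}\\[1mm]
y_n=y_{n-1}+(Ax_n-z_n)/\tau'.
\end{cases}
\end{equation}
The classical ADMM is the case $\tau'=\tau$. The splitting variable $z_n$ turns
out to be the shifted variable of~\eqref{eq:dual}.

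\begin{corollary}
Choose either
\[
\tau=\tau'=\delta\sqrt\kappa,\quad\omega=\frac{1}{1+1/\sqrt\kappa},
\qquad\text{or}\qquad
\tau=\frac{\delta(s+1)}{2},\quad\tau'=\frac{\delta(s-1)}{2},\quad
\omega=\frac{s-1}{s+1}.
\]
Set $E_n=\frac{\tau'}{2}\norm{y_n-y^*}^2+\frac{\omega}{2\tau'}\norm{z_n-Ax^*}^2$.
Then, for all $N\geq1$,
\[
\omega^{-N}E_N+\frac{1}{1+\kappa}\sum_{n=1}^N\omega^{1-n}\big(f(x_n)-f(x^*)\big)
\leq E_0.
\]
In particular, $E_N$ is $O(\omega^N)$, and so is the objective error, both at
$x_N$ and at $T_N^{-1}\sum_{n=1}^N\omega^{1-n}x_n$.
\end{corollary}

\begin{proof}
As in~\cite{Tan}, let $G(\xi):=\inf\{g(x):Ax=\xi\}$. Since $g$ is coercive, $G$
is proper and lower semi-continuous, and the infimum is attained when finite.
Since $\norm{x-x'}\geq\norm{Ax-Ax'}/\norm{A}$, the function $G$ is
$\gamma$-convex with $\gamma=\gamma_g/\norm{A}^2$.

For $n\geq1$, put $\xi_n:=Ax_n$. The first line of~\eqref{eq:admm} gives
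$\xi_n=\prox_{\tau G}(z_{n-1}-\tau y_{n-1})$ and $G(\xi_n)=g(x_n)$. The other two
give $y_n=\nabla h(z_n)$, that is,
$z_n=\xi_n-\tau'(y_n-y_{n-1})\in\partial h^*(y_n)$. This is~\eqref{eq:dual} with
$H^*=h^*$, $K=\mathrm{Id}$, $\sigma=1/\tau'$ and $\theta=\tau'/\tau$. The two
choices of parameters are those of Subsection~\ref{sub:param},
so~\eqref{eq:sum} holds at $(\xi,y)=(Ax^*,y^*)$.

It remains to bound $\Gamma_n$ from below. Let
$B(x):=g(x)-g(x^*)+\scal{y^*}{A(x-x^*)}$. From $Ax^*\in\partial h^*(y^*)$ and
$G(Ax^*)\leq g(x^*)$ we get $\Gamma_n\geq B(x_n)$. From
$-A^*y^*\in\partial g(x^*)$ we get $B(x)\geq\frac{\gamma_g}{2}\norm{x-x^*}^2$.
The smoothness of $h$ then yields
\[
f(x_n)-f(x^*)\leq B(x_n)+\frac{1}{2\delta}\norm{A(x_n-x^*)}^2
\leq(1+\kappa)\,B(x_n)\leq(1+\kappa)\,\Gamma_n.\qedhere
\]
\end{proof}

Both rates equal $1-1/\sqrt\kappa+O(1/\kappa)$ as $\kappa\to\infty$. They are
upper bounds, and we do not claim that they are tight.

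\section{Relations to other proofs}\label{sec:rel}

\subsection{Proofs that propagate a scalar product}
Like ours, the proof in~\cite[Section~3.1]{Tan} starts from the two optimality
conditions and ends with a geometrically weighted sum. This frame, and the use of
\textsc{Young}'s inequality at the last iterate, go back to~\cite{CP11,CP16}.
The difference lies in between. In our notation, \cite{Tan} propagates
\[
\frac{\norm{u_n}^2}{2\tau}+\frac{\norm{v_n}^2}{2\sigma}
+\frac{\omega\norm{d_n}^2}{2\tau}+\omega\scal{Kd_n}{v_n}.
\]
To do so, it splits $\theta\scal{Kd_{n-1}}{v_n}$ into three parts, bounds two of
them with an auxiliary parameter, tunes this parameter against
$\norm{y_n-y_{n-1}}^2$, and redistributes the strong convexity terms. In
Lemma~\ref{lem:one}, neither $d_{n-1}$ nor $y_n-y_{n-1}$ occurs, and the case
$\omega<\theta$ costs nothing more than the case $\omega=\theta$.

The classical scheme is shorter when $\omega=\theta$, as in~\cite{CP16}
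and~\cite[Appendix~B.5]{SKR}, but it then gives no linear rate for $\theta=1$.
\textsc{Zhang}, \textsc{Aybat} and \textsc{G\"urb\"uzbalaban}~\cite[Theorem~1]{ZAG}
extend the scheme to stochastic and non-bilinear problems. They allow
$\omega\neq\theta$ through a $5\times5$ matrix inequality.

\subsection{Proofs with a shifted variable}
For $\theta=1$, the form~\eqref{eq:algo2} is that of \textsc{Latafat},
\textsc{Freris} and \textsc{Patrinos}~\cite{LFP}. \textsc{Fercoq} adopts it to
simplify the analysis, and~\cite[Lemma~4]{Fercoq} is the closest antecedent of
Lemma~\ref{lem:two}, corresponding to $\theta=\omega=1$. He then obtains a
linear rate~\cite[Proposition~5]{Fercoq} by comparing the shifted and unshifted
distances in a separate lemma. The resulting factor tends to $1$ as
$L^2\tau\sigma\to1$, which is the regime of the ADMM. The weighted inequality
that ends the proof of Lemma~\ref{lem:one} makes this comparison unnecessary.

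For general $\theta$, the squared distance from the shifted dual point to a
solution is one of the terms of the Lyapunov function of \textsc{Banert},
\textsc{Upadhyaya} and \textsc{Giselsson}~\cite{BUG}. They use it to prove weak
convergence without strong convexity.

\subsection{Proximal point proofs}
For $\theta=1$, the oPDHG is a proximal point method with a symmetric
preconditioner~\cite{HY}. This gives very short proofs of the $O(1/N)$ ergodic
rate~\cite{LY} and, when $L^2\tau\sigma<1$, contraction estimates for the
iterates~\cite{DBGLD}. These results do not cover $\theta<1$, where the best
rate of Theorem~\ref{thm:main} is reached. Linear rates for accelerated
\textsc{Douglas--Rachford} schemes were obtained in~\cite{BS}.

\section{Conclusion}
In the variables $(\xi_n,\eta_n)$, and with the weight $\omega/\theta$, the linear
convergence of the oPDHG reduces to one inequality and two lower bounds on the
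quadratic form $Q_n$. The argument also explains the hypotheses. The recursion
needs only $c\geq1/\theta$, and the stronger condition $c\geq1/\omega$ serves only
to give the coefficient of $\norm{y_N-y}^2$ in Theorem~\ref{thm:main}.

\end{document}
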